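# THE COST OF SOCIAL LEARNING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\ge2$ agents who repeatedly guess a binary state and can communicate only through their guesses. In each period they receive conditionally independent private signals, each correct with probability $(1+\varepsilon)/2$. We ask how small arbitrary strategies can make the expected total number of mistakes. With public signals each agent would make about $H/2$ mistakes, where $H=1/(N\varepsilon^2)$. We show that when all agents observe each other and $H$ is large, the least possible excess per agent has order $\log H\cdot\min\{N,\log H\}$. It equals $(\frac16+o(1))\log^2H$ when $H$ and $N/\log H$ tend to infinity. For two agents and small $\varepsilon$ the least excess thus has order $\log(1/\varepsilon)$. It has order $1/\varepsilon$ if only one agent observes the other, who is then compared with autarky. It has order $1/\varepsilon^2$ if the observer sees only the last action, or if the agents are myopic.

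JEL classifications: C73, D82, D83

## 1. Introduction

An agent who wants to tell others what she knows, and has only her actions to do it with, must sometimes take an action that she believes is wrong. How much must a group give up in this way in order to pool its information?

Harel, Mossel, Strack, and Tamuz [2014] study two myopic Bayesian agents who receive a private signal in every period. They measure learning by the exponential rate at which the probability of a mistake vanishes. They find that watching the other's actions is worth between $1/2$ and $9/16$ of her signals, and that her last action is worth as much as her whole history. When observation is mutual the fraction drops to at most 38%. They close by asking how high this *information transmission efficiency* can be made by other choices of actions, and whether it can reach 100% in both directions.

We answer this question for weak signals, measuring performance by the expected total number of mistakes. This is the undiscounted payoff loss in their model, and it charges the agents for every action spent on communication. An agent's *regret* is the excess of this total over what she would achieve if she saw the signals of those she observes. For two agents with signals of precision $(1+\varepsilon)/2$, the total regret has the following orders as $\varepsilon\to0$.

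| Observation | Myopic agents | Best strategies |
|---|---|---|
| Final action, unidirectional | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| All actions, unidirectional | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
| All actions, bidirectional | $\varepsilon^{-2}$ | $\log(1/\varepsilon)$ |

The benchmark itself has order $\varepsilon^{-2}$. So efficiency can approach 100% in both directions at once, and the logarithm measures how closely. Both comparisons of Harel et al. change. The history of actions is worth far more than the last action, and feedback, which slows myopic agents, reduces the least regret exponentially.

Our main result covers groups of every size. Let $H=1/(N\varepsilon^2)$, which is the time scale on which $N$ agents with public signals learn the state, and let $L=\log H$. For large $H$, the least regret per agent under mutual observation has order $L\min\{N,L\}$. For $N\gg L$ it is asymptotic to $L^2/6$. A cooperating group therefore obtains essentially the full $N$-fold reduction in mistakes whenever $N\varepsilon^2$ is small. In contrast, no strategies give all members of a group an exponential rate above that of about four agents who share weak signals [Brandl, 2025].

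The logarithms have a simple source. When the sum of all signals is at distance $D$ from zero, a deliberately wrong action costs about $\varepsilon D$. The sum makes about $1/(\varepsilon D)$ separate visits to that distance. Each scale of $D$ thus contributes a regret proportional to the number of messages needed per visit. We show that this number has order $\min\{N,\log(D^2/N)\}$ per agent. Agents who send fewer messages will too often share a wrong action while their combined evidence favors the right one. Feedback helps because it lets each agent know when precision is needed, and these are exactly the times when messages are cheap.

**Relation to the literature.** Work on this model has concentrated on exponential rates. Harel, Mossel, Strack, and Tamuz [2021] and Huang, Strack, and Tamuz [2024] bound the equilibrium rate independently of the size of the group. Brandl [2025] extends the bound to arbitrary strategies and shows that a planner can approach it. Rospuskova [2026] shows that observation strictly improves on autarky for symmetric signals. Liu [2026] determines the exact equilibrium rate on the complete network for symmetric binary signals. Jog and Loh [2019] and Ling and Scarlett [2021] study the rate at which a teacher who is herself learning can inform a student over a noisy channel. We do not improve these rates. They describe the far tail of the series whose sum we study, and they do not determine that sum. Gossner, Hernández, and Neyman [2006] study communication through payoff-relevant actions when one player knows a sequence of states in advance.

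Our tools have several antecedents. The product structure of action histories is the rectangle property of communication complexity [Kushilevitz and Nisan, 1997], which is also used in the papers on rates. Reporting a random walk whenever it has moved a fixed distance is the Lebesgue sampling of Åström and Bernhardsson [2002]. Guo and Kostina [2019] show that, for one Wiener process and $R$ bits per unit time, such reports attain the optimal mean square error $1/(6R)$. The same variance computation underlies our constant. Lemma 5 is a concentration-function version of the majorization arguments of remote estimation [Lipsa and Martins, 2011]. Adapting the reporting threshold to the current sum is standard in distributed monitoring [Cormode, Muthukrishnan, and Yi, 2011]. Liu, Radunović, and Vojnović [2012] apply it to random walks and bound the number of messages up to logarithmic factors. In our problem, messages and decisions are the same objects, their price depends on the evidence, and the logarithmic factors are the whole answer.

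## 2. Definitions and results

### 2.1. The probability space

The state $\Theta$ is uniform on $\{+1,-1\}$. In period $n=1,2,\dots$, agent $i\in\{1,\dots,N\}$ observes a signal $X^i_n\in\{+1,-1\}$. Given $\Theta$, the signals are independent, and each equals $\Theta$ with probability $(1+\varepsilon)/2$. Let
$$S^i_n=\sum_{k\le n}X^i_k,\qquad S_n=\sum_iS^i_n,\qquad H=\frac1{N\varepsilon^2},\qquad L=\log H.$$
We write $\mathbb P^+$ for probability given $\Theta=+1$, and $\mathbb P^-$ likewise. Under the auxiliary measure $\mathbb P^0$ the signals are independent fair signs. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 2.2. The agents' actions

After seeing $X^i_n$, agent $i$ takes an action $A^i_n\in\{+1,-1\}$. It may depend arbitrarily on her own signals so far and on the actions that she observes. There are three scenarios.

**2.2.1. Observing the final action unidirectionally.** Here $N=2$. Agent 2 observes no actions, and $A^1_n$ depends only on agent 1's signals and on $A^2_{n-1}$.

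**2.2.2. Observing all actions unidirectionally.** Again $N=2$ and agent 2 observes no actions. Agent 1 observes all past actions of agent 2.

**2.2.3. Observing all actions bidirectionally.** Here $N\ge2$, and every agent observes all past actions.

Strategies may also use public randomness that is independent of the state and the signals. An agent is *myopic* if in each period she takes an action that is most likely to equal $\Theta$ given her information, with ties broken by a fixed deterministic rule.

### 2.3. Regret

Let $M^i=\sum_{n\ge1}\mathbb P[A^i_n\ne\Theta]$. Let $M^*_N$ be the same sum for a myopic agent who sees the signals of $N$ agents. In the unidirectional scenarios the regrets of agents 2 and 1 are
$$u=M^2-M^*_1,\qquad v=M^1-M^*_2.$$
In the bidirectional scenario the regret of agent $i$ is $M^i-M^*_N$. We let $R(N,\varepsilon)$ be the infimum, over all strategy profiles, of the average regret of the $N$ agents. Assigning roles at random gives every agent this average.

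### 2.4. Main results

**Theorem 1** (The cost of learning from actions). *There are absolute constants $c,C,\varepsilon_0,H_0>0$ for which the following hold.*

1. *Let $\varepsilon\le\varepsilon_0$. When only the final action is observed, every profile has $v\ge c\varepsilon^{-2}$.*

2. *Let $\varepsilon\le\varepsilon_0$. When all actions are observed unidirectionally, every profile has*
$$(1+u)(1+v)\ge c\varepsilon^{-2}.$$
*For every $\Delta\in[1,1/\varepsilon]$ some profile has $u\le C\varepsilon^{-2}\Delta^{-2}$ and $v\le C\Delta^2$. In particular, $\inf(u+v)$ has order $1/\varepsilon$.*

3. *Let $N\ge2$ and $H\ge H_0$. When all actions are observed bidirectionally,*
$$c\,L\min\{N,L\}\le R(N,\varepsilon)\le C\,L\min\{N,L\}.$$
*If $H\to\infty$ and $N/L\to\infty$, then $R(N,\varepsilon)=(\frac16+o(1))L^2$.*

4. *Let $\varepsilon\le\varepsilon_0$. If two myopic agents observe each other, each has regret at most $C\varepsilon^{-2}$ and at least $c\varepsilon^{-2}$.*

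Part (3) is the main result. The first column of the table follows from parts (1), (2) and (4), since a myopic agent 2 has $u=0$.

### 2.5. Information transmission efficiency

By Claim 3 below, an agent who sees $k$ signals per period makes $1/(2k\varepsilon^2)+O(1)$ mistakes. For two agents it is thus natural to define the efficiency $\alpha$ of transmission to agent $i$ by $M^i=1/(2(1+\alpha)\varepsilon^2)$. In parts (1) and (4), $\alpha$ stays bounded away from 100% as $\varepsilon\to0$. For profiles that minimize total regret, $1-\alpha$ has order $\varepsilon$ under unidirectional observation of all actions. Under bidirectional observation with randomly assigned roles, it has order $\varepsilon^2\log(1/\varepsilon)$ for both agents.

Our strategies are not claimed to be exact equilibria. However, no deviation brings $M^i$ below $M^*_N$. With roles assigned at random, an agent in part (3) can therefore save at most $O(L\min\{N,L\})$ of her roughly $H/2$ mistakes by deviating.

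## 3. Public signals

Put
$$\eta=\operatorname{artanh}\varepsilon,\qquad \rho=\sqrt{1-\varepsilon^2},\qquad \beta=\rho^N,\qquad W_n=\beta^n\sinh(\eta|S_n|).$$
Then $\varepsilon\le\eta\le\varepsilon(1+C\varepsilon^2)$ for small $\varepsilon$, and $\beta\le e^{-1/(2H)}$. Call an action at time $n$ *wrong* if its sign is strictly opposite to that of $S_n$.

**Lemma 2.** *For every profile,*
$$M^i-M^*_N=\sum_n\mathbb E\big[\tanh(\eta|S_n|);\,A^i_nS_n<0\big]=\sum_n\mathbb E^0\big[W_n;\,A^i_nS_n<0\big].\tag{1}$$

*Proof.* On the signals up to time $n$, the density of $\mathbb P^\pm$ with respect to $\mathbb P^0$ is $\beta^ne^{\pm\eta S_n}$. Hence $\mathbb P$ has density $\beta^n\cosh(\eta S_n)$, and the posterior mean of $\Theta$ given all these signals is $\tanh(\eta S_n)$. A wrong action raises the conditional probability of a mistake by the absolute value of this mean. ∎

Applied with $N=1$ to agent 2 alone, (1) gives a formula for $u$.

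Let $e_k$ be the error probability of the best guess from $k$ signals. It is nonincreasing in $k$, and the densities above give $e_k\le\rho^k/2$.

**Claim 3.** $H/2-1/2\le M^*_N\le H/2$.

*Proof.* A $\pm1$ walk with drift $\varepsilon$ visits each $s\ge0$ an expected $1/\varepsilon$ times, and each $s<0$ an expected $e^{-2\eta|s|}/\varepsilon$ times. Counting visits to zero with weight $1/2$ gives $\sum_{k\ge0}e_k=1/(2\varepsilon^2)$. Since $M^*_N=\sum_{n\ge1}e_{Nn}$, the claim follows by monotonicity. ∎

We will often use the local central limit theorem, together with the bound $\mathbb P^0[S_n=s]\le\sqrt{2/(\pi Nn)}$.

It suffices to prove the lower bounds for pure profiles. For bounds that are linear in the regrets, condition on the public randomness. For the product bound in part (2), also apply the Cauchy–Schwarz inequality.

Under a pure profile, the signal sequences that produce a given history of actions form a product set, with one factor for each agent. Hence *under $\mathbb P^0$, the agents' signal sequences are independent given the history of actions.*

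## 4. Observing the final action unidirectionally

We first show that agent 1 must pay for any uncertainty that she has about agent 2's sum.

**Lemma 4.** *Let $N=2$, let $\varepsilon$ be small, let $\varepsilon^{-2}\le n\le2\varepsilon^{-2}$, and let $\ell\ge1$ be an integer. Let $G$ be an event determined by agent 2's signals, on which $A^1_n$ is a function of agent 1's signals. Suppose that under $\mathbb P^0[\,\cdot\mid G]$:*

*(a) any $\ell$ consecutive possible values of $S^2_n$ have total probability at most $1/4$;*

*(b) $|S^2_n|\le5/\varepsilon$ with probability greater than $3/4$.*

*Then $\mathbb E^0[W_n;\,A^1_nS_n<0\mid G]\ge c\varepsilon^2\ell^2$.*

*Proof.* Condition on $G$. Let $y_1$ be the least $y$ with $\mathbb P^0[S^2_n\le y]\ge1/4$, and let $y_2$ be the greatest $y$ with $\mathbb P^0[S^2_n\ge y]\ge1/4$. The interval $[y_1,y_2]$ has probability greater than $1/2$, so (a) gives $y_2-y_1\ge4\ell$. By (b) it lies within $[-5/\varepsilon,5/\varepsilon]$.

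Agent 1's signals are independent of $G$ and $S^2_n$. By the local limit theorem, $-S^1_n\in[y_1+\ell,y_2-\ell]$ with probability at least $c\varepsilon\ell$. Given any such signals of agent 1, each of the events $S_n\ge\ell$ and $S_n\le-\ell$ has probability at least $1/4$. Either action then costs at least $\beta^n\varepsilon\ell/4\ge c\varepsilon\ell$. ∎

*Proof of Theorem 1(1).* Fix $n\in[\varepsilon^{-2},2\varepsilon^{-2}]$. Let $G$ be the event that $A^2_{n-1}$ takes its more likely value under $\mathbb P^0$, so that $\mathbb P^0[G]\ge1/2$. Given $G$, each value of $S^2_n$ has probability at most $2\varepsilon$. Thus (a) holds with $\ell=\lfloor1/(8\varepsilon)\rfloor$, and (b) follows from Chebyshev's inequality. Each such period contributes at least $c$ to $v$. ∎

## 5. Observing all actions unidirectionally

### 5.1. What a few actions can reveal

Fix a pure profile and work under $\mathbb P^0$. Condition on all signals up to some time $n_0$, and renumber the next $T$ periods $1,\dots,T$. We call these periods a *block*. Within the first $t$ periods of the block, let $Z^i_t$ be the number of positive signals of agent $i$, and let $J^i_t$ be the number of times that she plays $-1$. Let $\mathcal G_t$ be generated by all actions in those periods.

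The next lemma applies to $N$ agents who observe each other. With $N=1$ it applies to agent 2 of this section.

**Lemma 5.** *Let $B,w$ be positive integers, and suppose that*
$$1+\frac1N\sum_i\mathbb E^0\min\{J^i_T,B\}\le\frac T{w^2}.$$
*Then for every integer $0\le\ell\le w$,*
$$\frac1{NT}\sum_{i}\sum_{t=1}^T\mathbb E^0\max_x\mathbb P^0[x\le Z^i_t<x+\ell\mid\mathcal G_t]\le1-\Big(1-\frac\ell w\Big)^2+\frac1N\sum_i\mathbb P^0[J^i_T>B].$$

*Proof.* Fix an agent and omit her index. Let
$$Q_t(\ell)=\mathbb E^0\Big[1_{\{J_t\le B\}}\max_x\mathbb P^0[x\le Z_t<x+\ell\mid\mathcal G_t]\Big].$$
If $\nu$ is the law of $Z_{t-1}$ given $\mathcal G_{t-1}$, then
$$\mathbb P^0[x\le Z_t<x+\ell\mid\mathcal G_{t-1}]=\tfrac12\nu\big([x-1,x+\ell)\big)+\tfrac12\nu\big([x,x+\ell-1)\big).$$
Given $\mathcal G_{t-1}$, the other agents' actions at time $t$ are independent of $(Z_t,A_t)$. So the law of $Z_t$ given $\mathcal G_t$ is its law given $\mathcal G_{t-1}$ and $A_t$. The event $A_t=+1$ contributes to $Q_t(\ell)$ at most the expectation of $1_{\{J_{t-1}\le B\}}$ times the maximum over $x$ of the last display. The event $A_t=-1$ contributes at most $\mathbb P^0[A_t=-1,J_t\le B]$. Therefore
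$$Q_t(\ell)\le\tfrac12Q_{t-1}(\ell-1)+\tfrac12Q_{t-1}(\ell+1)+\mathbb P^0[A_t=-1,\ J_t\le B].$$

The last terms sum over $t$ to $\mathbb E^0\min\{J_T,B\}$. Let $\bar Q$ be the average of $Q_t$ over $1\le t\le T$ and over the agents. Since $Q_0\le1$, the hypothesis gives
$$\bar Q(\ell)\le\tfrac12\bar Q(\ell-1)+\tfrac12\bar Q(\ell+1)+w^{-2}.$$
The function $f(\ell)=1-(1-\ell/w)^2$ satisfies this relation with equality. So $\bar Q-f$ is convex on $\{0,\dots,w\}$, and it is nonpositive at both ends. Hence $\bar Q\le f$. Removing the indicator from $Q_t$ adds at most $\mathbb P^0[J_T>B]$. ∎

### 5.2. The lower bound

Take $n_0=\lceil\varepsilon^{-2}\rceil$ and $T=\lfloor\varepsilon^{-2}/100\rfloor$. With probability at least $c$ we have $S^2_{n_0}\in[2/\varepsilon,3/\varepsilon]$. Let $E$ be the event that agent 2's sum stays within $1/\varepsilon$ of $S^2_{n_0}$ throughout the block. By Kolmogorov's inequality, $\mathbb P^0[E^c]\le1/100$.

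On these two events, each play of $-1$ in the block costs agent 2 at least $c$. By Markov's inequality there is therefore a set of initial signal sequences of agent 2, of probability at least $c$, on which $S^2_{n_0}\in[2/\varepsilon,3/\varepsilon]$ and the conditional expectation of $J_T1_E$ is at most $C_1u$. Here $C_1$ is absolute. Condition on one such sequence.

We may assume that $u<\infty$. Let $B=100\lceil1+C_1u\rceil$ and $w=\lfloor\sqrt{T/B}\rfloor$. If $w<20$, then $1+u\ge c\varepsilon^{-2}$ and we are done. Otherwise,
$$\mathbb E^0\min\{J_T,B\}\le C_1u+B/100\le B/50.$$
So $\mathbb P^0[J_T>B]\le1/50$, and the hypothesis of Lemma 5 holds. For $\ell=\lfloor w/20\rfloor$ its bound is at most $0.12$.

Choose a period of the block uniformly, and let $G$ specify agent 2's initial signals and her actions through that period. By Markov's inequality, condition (a) of Lemma 4 fails with probability at most $0.48$. Condition (b) holds on $E$, and so it fails for $G$ with probability at most $0.04$. Consequently
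$$v\ge cT\varepsilon^2\ell^2\ge c\,T/B\ge c\varepsilon^{-2}/(1+u).$$

### 5.3. Matching strategies

Agent 2's *default* is her myopic action, with ties resolved by keeping the previous default. Her sum vanishes only at even times, so her default changes only at odd times. She always follows it at odd times. A departure at an even time, which we call a *pulse*, is therefore recognized by agent 1.

Let frame $k\ge0$ consist of periods $4k+1,\dots,4k+4$, and put $\Delta_k=4\Delta e^{\varepsilon^2k/2}$. The agents keep a public estimate $\hat S_k$ of $S^2_{4k}$, starting from zero. Let $r_k=S^2_{4k}-\hat S_k$. As long as $\Delta_k\le4/\varepsilon$, they act as follows.

- If $r_k\ge\Delta_k$, agent 2 pulses in the first even period of the frame, and the estimate then rises by $\Delta_k$.
- If $r_k\le-\Delta_k$, she pulses in the second even period, and the estimate then falls by $\Delta_k$.
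- Agent 1 plays the sign of $S^1_n+\hat S_k$ throughout the frame.

Once $\Delta_k>4/\varepsilon$, each agent follows the sign of her own sum.

By induction $|r_k|\le2\Delta_k$. Consider $r_k^2/\Delta_k^2$. A pulse lowers it by at least one, and raising the threshold does not increase it. Given $\Theta$, the four new signals raise its expectation by at most $(8\varepsilon\Delta_k+16)/\Delta_k^2\le C/\Delta_k^2$. Each pulse costs at most one mistake, and so
$$u\le C\sum_k\Delta_k^{-2}\le C\varepsilon^{-2}\Delta^{-2}.$$

Agent 1 is wrong in frame $k$ only if $|S_n|\le3\Delta_k\le12/\varepsilon$. By (1), these frames cost her at most
$$C\sum_ne^{-\varepsilon^2n}\,\frac{\varepsilon\Delta^2e^{\varepsilon^2n/4}}{\sqrt n}\le C\Delta^2.$$
They end at a time $n_1$ with $e^{\varepsilon^2n_1/8}\ge1/(\varepsilon\Delta)$. Her later mistakes number at most $\sum_{n>n_1}\rho^n\le C\varepsilon^{-2}(\varepsilon\Delta)^4\le C\Delta^2$.

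Taking $\Delta=\varepsilon^{-1/2}$ gives $u+v\le C/\varepsilon$, and the product bound gives the matching lower bound. This completes the proof of Theorem 1(2).

## 6. Observing all actions bidirectionally

### 6.1. The lower bound in one block

We use two classical inequalities.

*Kolmogorov's lower bound* [Ledoux and Talagrand, 1991, Lemma 8.1]. For every $\delta>0$ there are $a_1,a_2>0$ with the following property. Let $U$ be a finite sum of independent centered variables, each bounded in absolute value by $w$, and let $V=\operatorname{Var}U$. If $x\ge a_1\sqrt V$ and $xw\le a_2V$, then
$$\mathbb P[U\le-x]\ge e^{-(1+\delta)x^2/(2V)}.$$

*Harris's inequality* [Harris, 1960]. Two decreasing events of independent real variables are nonnegatively correlated.

Keep the notation of Section 5.1, and let $Y_t=S_{n_0+t}-S_{n_0}$. The next proposition says that the agents either depart from $+1$ often while the evidence is nearly unchanged, or stay with $+1$ too often after it has fallen far.

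**Proposition 6.** *For every sufficiently small $\delta>0$ there are $\kappa,K_0>0$ with the following property. Let $N\ge2$ and $K\ge K_0$, and put*
$$D=\sqrt{NK},\qquad a(K)=\frac{1-\delta}{3K}\min\{\kappa N,\ (1-\sqrt\delta)\log K\}.$$
*There is an integer $1\le T\le K$, depending only on $\delta,N,K$, such that every pure profile satisfies one of the following in every block of length $T$. Here $i$ and $t$ are a uniformly random agent and period.*

*(i) $\mathbb P^0[A^i_t=-1,\ |Y_t|\le\delta^2D]\ge a(K)$.*

*(ii) $\mathbb P^0[A^i_t=+1,\ Y_t\le-(1+2\delta)D]\ge K^{-1+\sqrt\delta/2}$.*

*Proof.* **Many agents.** Let $m=\min\{\kappa N,(1-\sqrt\delta)\log K\}$. Suppose first that $\kappa N\ge m_0$, where $m_0$ is large in terms of $\delta$. We take $K_0$ so large that $m\ge m_0$. In this part $o(1)$ refers to $m_0\to\infty$. Set
$$w=\lceil\sqrt{3K/m}\,\rceil,\qquad b=\lceil3/\delta\rceil,\qquad T=bw^2,\qquad B=b^2.$$
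Then $w\to\infty$ and $T=o(K)$. By Kolmogorov's maximal inequality, the event $E=\{\max_{t\le T}|Y_t|\le\delta^2D\}$ has probability $1-o(1)$.

Suppose that (i) fails. Then
$$\frac1N\sum_i\mathbb E^0\min\{J^i_T,B\}\le Ta(K)+B\,\mathbb P^0[E^c]\le(1-\delta+o(1))\,b\le b-1.$$
So Lemma 5 applies, and its last term is at most $b/B\le\delta$.

We first turn this into a variance bound. Given $\mathcal G_t$, let $g_i$ be $Z^i_t$ truncated to $[c_i-w/2,\,c_i+w/2]$. Choose $c_i$ so that $g_i$ has conditional mean $c_i$, which is possible by continuity. Then
$$\operatorname{Var}(g_i\mid\mathcal G_t)=\int_0^{w/2}2x\,\mathbb P^0[|Z^i_t-c_i|>x\mid\mathcal G_t]\,dx.$$
An interval of length $2x$ contains at most $\lfloor2x\rfloor+1$ integers. By Lemma 5, the average of this variance over agents, periods and histories is at least
$$\int_0^{w/2}2x\Big(\Big(1-\frac{\lfloor2x\rfloor+1}w\Big)^2-\delta\Big)dx=\Big(\frac1{24}-\frac\delta4-o(1)\Big)w^2.$$

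Let $U=2\sum_i(g_i-c_i)$, and let $V$ be its variance given $\mathcal G_t$. The summands are conditionally independent. Hence $V\le Nw^2$ always, and $V$ has mean at least $(\frac16-\delta-o(1))Nw^2$.

Call a pair consisting of a period $t$ and a history through $t$ *good* if

- $V\ge(\frac16-3\delta)Nw^2$;
- $\mathbb P^0[|Y_t|\le\delta^2D\mid\mathcal G_t]\ge1/2$;
- at least half of the agents play $+1$ at time $t$.

The first condition has probability at least $\delta$. The second has probability $1-o(1)$. So does the third, because a random agent plays $-1$ with probability at most $a(K)+\mathbb P^0[E^c]$. Thus a pair is good with probability at least $\delta/2$.

Condition on a good pair. Both $U$ and $Y_t-U$ are nondecreasing functions of the independent variables $Z^i_t$. Since $V=o(D^2)$, Chebyshev's inequality and the second condition give
$$\mathbb P^0[Y_t-U\le2\delta^2D\mid\mathcal G_t]\ge1/4.$$
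Now take $x=(1+3\delta)D$. We have $x/\sqrt V\ge c\sqrt m$ and $xw/V\le C\sqrt{m/N}\le C\sqrt\kappa$. So Kolmogorov's lower bound applies if $\kappa$ is small in terms of $\delta$. Since $D^2/(2V)\le m/(1-18\delta)$, it gives
$$\mathbb P^0[U\le-x\mid\mathcal G_t]\ge e^{-(1+C\delta)m}.$$
By Harris's inequality, $Y_t\le-(1+2\delta)D$ with conditional probability at least $\frac14e^{-(1+C\delta)m}$. The probability in (ii) is therefore at least
$$\frac\delta{16}\,K^{-(1+C\delta)(1-\sqrt\delta)}\ge K^{-1+\sqrt\delta/2},$$
for small $\delta$ and large $K_0$.

**Few agents.** It remains to treat $2\le N<m_0/\kappa$. Here constants may depend on $\delta$. Let $T=\lfloor K\rfloor$.

Call an agent's path of partial sums in the block *falling* if it stays within $\delta^2D/(2N)$ of the line $-4Dt/(NT)$. Call it *rising* if it stays within the same distance of the line $4Dt/(N(N-1)T)$. By Donsker's theorem, each kind of path has probability at least $c$ when $K$ is large. Let $\Gamma_i$ be the set of falling paths on which agent $i$ plays $+1$ throughout the block, provided that the others do.

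Suppose that some $\Gamma_i$ contains at most half of the falling paths. With probability at least $c$, agent $i$ has a falling path outside $\Gamma_i$ and all others have rising paths. Then $|Y_t|\le\delta^2D$ throughout, and someone plays $-1$. So the probability in (i) is at least $c/K$.

Otherwise, with probability at least $c$ every agent $i$ has a path in $\Gamma_i$. Then all play $+1$ throughout, while $Y_t\le-(1+2\delta)D$ for all $t\ge T/2$. This gives (ii).

Finally, decrease the $\kappa$ in the definition of $a(K)$ so that $a(K)\le c/K$ for these finitely many values of $N$. This only weakens (i) for the other values. ∎

### 6.2. Summing over scales

Fix a small $\delta$. From now on $o(1)$ refers to $H\to\infty$ with $\delta$ fixed, and is uniform in $N$. Fix a pure profile with finite average regret $R$.

Let $D_j=(1+\delta)^j\sqrt N$ and $K_j=D_j^2/N$, for those $j$ with $H^\delta\le K_j\le H^{1-\delta}$. There are $O(L/\delta)$ such $j$. Let $R_j$ be the part of $R$ that is incurred in (1) when $D_j\le|S_n|<(1+\delta)D_j$. Then $\sum_jR_j\le R$.

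For each $j$, divide time into blocks of the length $T_j$ given by Proposition 6. Consider a block whose starting time $n_0$ satisfies
$$|S_{n_0}|\in I_j:=\big[(1+2\delta^2)D_j,\ (1+\delta-2\delta^2)D_j\big].$$
Apply the proposition, with signs reversed if $S_{n_0}<0$.

In case (i), the actions counted there are wrong and contribute to $R_j$. Each costs at least $\beta^{n_0+T_j}\varepsilon D_j$. In case (ii), they are wrong and each costs at least $\delta$ times this amount. They are also more frequent than $a(K_j)$ by a factor of at least $H^{\delta^{3/2}/2}/L$. Hence
$$R_j+\frac{L}{\delta H^{\delta^{3/2}/2}}\,R\ \ge\ \Lambda_j:=\varepsilon D_j\,a(K_j)\sum_{n_0}T_j\,\beta^{n_0+T_j}\,\mathbb P^0[|S_{n_0}|\in I_j],$$
where $n_0$ runs over the multiples of $T_j$. Summing over $j$ gives $(1+o(1))R\ge\sum_j\Lambda_j$.

For $\delta H\le n_0\le H/\delta$ we have $D_j=o(\sqrt{Nn_0})$. The local limit theorem therefore gives
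$$\mathbb P^0[|S_{n_0}|\in I_j]=(1+o(1))\,\frac{2(\delta-4\delta^2)D_j}{\sqrt{2\pi Nn_0}}.$$
In the same range, $\beta^{n_0+T_j}=(1+o(1))e^{-n_0/(2H)}$. Moreover $T_j=o(H)$, and
$$\int_0^\infty\frac{e^{-n/(2H)}}{\sqrt{2\pi Nn}}\,dn=\sqrt{H/N}=\frac1{N\varepsilon}.\tag{2}$$
The range $[\delta H,H/\delta]$ carries all but a fraction $C\sqrt\delta$ of this integral. It follows that
$$\Lambda_j\ge(1-C\sqrt\delta)\,2\delta\,K_j\,a(K_j).$$
The numbers $\log K_j$ are spaced less than $2\delta$ apart, and so for large $H$,
$$R\ge\frac{1-C\sqrt\delta}3\int_{\delta L}^{(1-\delta)L}\min\{\kappa N,x\}\,dx.$$

With one fixed $\delta$ this gives $R\ge cL\min\{N,L\}$. If $N/L\to\infty$, then eventually $\kappa N\ge L$, and it gives $R\ge(1-C\sqrt\delta)L^2/6$ for every small $\delta$. This proves both lower bounds in Theorem 1(3).

### 6.3. Strategies with regret $O(NL)$

Late periods can be handled by occasional votes. We prove the following lemma in the appendix.

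**Lemma 7.** *Let $n^*=\lceil C_0HL\rceil$, where $C_0$ is a large absolute constant, and let $H$ be large. Whatever is played before time $n^*$, the agents can play from then on so as to make $O(1)$ further mistakes per agent in expectation.*

It remains to specify play before $n^*$. In both of our constructions there is a public default action, and a pulse is a departure from it.

Let frame $k\ge0$ consist of periods $2k+1$ and $2k+2$. There are public estimates $\hat S^i_k$, initially zero. Put
$$\hat S_k=\sum_i\hat S^i_k,\qquad r^i_k=S^i_{2k}-\hat S^i_k,\qquad \Delta_k=\max\Big\{3,\frac{|\hat S_k|}{10N}\Big\}.$$
The default is the sign of $\hat S_k$, with $+1$ at zero. If $r^i_k\ge\Delta_k$, agent $i$ pulses in the first period of the frame, and her estimate rises by $\Delta_k$. If $r^i_k\le-\Delta_k$, she pulses in the second, and it falls by $\Delta_k$.

Let $\pi_k\le N$ be the number of pulses in frame $k$. Then
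$$|\Delta_{k+1}-\Delta_k|\le\frac{\pi_k\Delta_k}{10N}\le\frac{\Delta_k}{10}.$$
We claim that $|r^i_k|\le2\Delta_k$ always. Indeed, this bound implies that the residual after the update is at most $\Delta_k$, and hence that $|r^i_{k+1}|\le\Delta_k+2\le2\Delta_{k+1}$.

It follows that $|S_n-\hat S_k|\le3N\Delta_k$ and $|S_n|\le13N\Delta_k$ for $2k\le n\le2k+2$. The default can thus be wrong only if $\Delta_k=3$, and then $|S_n|\le39N$. By the first formula in (1), a pulse costs at most $C\varepsilon N\Delta_k$.

To count pulses, let $\Phi_k=\sum_i(r^i_k)^2/\Delta_k$. We pass from $\Phi_k$ to $\Phi_{k+1}$ in three steps.

- The pulses lower it by at least $\pi_k\Delta_k$.
- The residuals are now at most $\Delta_k$, so changing the denominator raises it by at most $\pi_k\Delta_k/9$.
- Given $\Theta$, the new signals raise its expectation by at most $CN(\varepsilon+1/\Delta_k)$.

Since $\Phi_0=0$ and $\Phi_k\ge0$, summing over the frames that start before $n^*$ gives
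$$\mathbb E\sum_k\pi_k\Delta_k\le CN\sum_k\mathbb E[\varepsilon+1/\Delta_k].$$
Also $1/\Delta_k\le14N/(N+|S_{2k}|)$. So the average regret before $n^*$, including the cost of wrong defaults, is at most
$$C\varepsilon N\sum_{0\le n\le n^*+1}\mathbb E\Big[\varepsilon+\frac N{N+|S_n|}\Big].\tag{3}$$

Reveal the signals one at a time. Given $\Theta$, their partial sums visit each integer at most $1/\varepsilon$ times in expectation. If $S_n$ lies in a given interval of length $N$, then $N$ consecutive partial sums lie within distance $N$ of that interval. So the expected number of such $n$ is at most $4/\varepsilon$. Since $|S_n|\le Nn$, the expression (3) is at most
$$C\varepsilon^2Nn^*+CN\log n^*\le CNL.$$
Together with Lemma 7, this shows that $R(N,\varepsilon)\le CNL$.

### 6.4. Strategies with regret $(\frac16+o(1))L^2$

Fix a small $\delta$. The strategies below work for every $N$. Throughout the analysis we use $\mathbb P^0$ and the second formula in (1).

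Play before $n^*$ is divided into *phases*. A phase has a base time $\sigma$, such that all the sums $S^i_\sigma$ are public after period $\sigma+6$. The $t$-th period of the phase is period $\sigma+6+t$. The first phase has $\sigma=0$, and the first six periods are played arbitrarily. Put
$$K_n=\min\{S_n^2/N,\ H\sqrt L\},\qquad K=K_\sigma,\qquad D=|S_\sigma|,\qquad d=\sqrt{NK}\le D.$$

If $K<L^{3/2}$, the phase is *short*. It lasts one period, in which agent $i$ plays $X^i_{\sigma+1}$.

Otherwise the phase is *long*, and the default throughout it is the sign of $S_\sigma$. By symmetry we describe the case $S_\sigma>0$. Let
$$\Delta=\Big\lfloor\sqrt{3(1-3\delta)K/\log K}\Big\rfloor,\qquad T=2\lceil K/L^{3/4}\rceil.$$
A long phase has two parts.

*Tracking.* Draw publicly independent integers $r^i_0$ with the triangular law $(\Delta-|r|)/\Delta^2$ on $|r|<\Delta$. Obtain $r^i_t$ by adding $X^i_{\sigma+t}$ to $r^i_{t-1}$, and resetting to zero if the result is $\pm\Delta$. Call such a reset an up or a down *tick*. The triangular law is stationary for this chain, and each step is a tick with probability $\Delta^{-2}$.

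At most one tick occurs in steps $2k-1$ and $2k$. The agent announces it by a pulse in period $2k-1$ of the phase if it is up, and in period $2k$ if it is down. Thus after each even period $t$ of the phase, everyone knows
$$\hat S_t=S_{\sigma+t}-\sum_ir^i_t=D-\sum_ir^i_0+\Delta\,(\#\text{up ticks}-\#\text{down ticks}).$$
Tracking stops at the first even $\tau\ge2$ with $\hat S_\tau<D-\delta d$ or $\tau=T$.

*Reporting.* Each agent now has $B=\tau+6$ signals whose sum is not public. She announces how many of them are positive, using $2\lceil\sqrt{B+1}\,\rceil$ periods with one pulse in each half. She then reports in the same way the signals received in the meantime, and so on. For $B\ge7$ we have $6\le2\lceil\sqrt{B+1}\,\rceil<B$. So the number of unreported signals eventually equals six, and the next phase begins.

Reporting takes $O(\log\log T)=O(\log L)$ pulses per agent, and fewer than $F=\lceil C\sqrt T\,\rceil$ periods. The next base time is at least $\sigma+\tau$. It is a stopping time for the signals and the public draws, so the signals after it are fresh.

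Define
$$\psi(x)=\frac{\log x+L^{4/5}}{3x}\quad\text{for }x\ge\tfrac12L^{3/2},$$
and let $\psi(x)=0$ for smaller $x$.

**Lemma 8.** *For large $H$, given the past at its base time, a long phase costs each agent at most*
$$(1+C\delta)\,\mathbb E^0\sum_{\sigma\le n<\sigma+\tau}W_n\,\psi(K_n).$$

*Proof.* An agent is wrong only if she pulses or $S_n<0$. We bound these two costs, and then compare them with the sum.

**Wrong defaults.** Fix a period $t\le T+F$ of the phase, and let $n=\sigma+6+t$. Let $t_0$ be the largest even number that is at most $\max\{t-F,0\}$. If $t_0\ge2$ and the phase is still running at $t$, then $\tau>t_0$, so that $\hat S_{t_0}\ge D-\delta d$. In that case
$$S_n\ge(1-\delta)d+\xi,\qquad\text{where}\quad\xi=\sum_ir^i_{t_0}+S_n-S_{\sigma+t_0}.$$
If $t_0=0$, the same inequality holds with $\xi=S_n-S_\sigma$.

The triangular law is that of a difference of two independent uniform variables on $\{1,\dots,\Delta\}$. Its moment generating function at $\theta$ is therefore at most
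$$\Big(\frac{\sinh(\theta\Delta/2)}{\theta\Delta/2}\Big)^2\le e^{\theta^2\Delta^2/12}.$$
Since $F=o(K/\log K)$, it follows that
$$\log\mathbb E^0e^{-\theta\xi}\le\frac{\theta^2N}2\Big(\frac{\Delta^2}6+F+8\Big)\le\frac{(1-2\delta)\,\theta^2d^2}{4\log K}.$$
Taking $\theta=2(\log K)/d$ gives $\mathbb E^0e^{-\theta((1-\delta)d+\xi)}\le1/K$.

We have $\theta\ge\eta$, because $\eta d\le2\sqrt{K/H}$ and $K\le H\sqrt L$. Hence $\sinh(\eta z)\le(\eta/\theta)e^{\theta z}$ for $z\ge0$. So a wrong default in period $t$ costs at most $\beta^\sigma\eta/(\theta K)\le W_\sigma/K$ in expectation. The total over the phase is at most $2TW_\sigma/K$.

**Pulses.** Let $T'=T+F+6$, and put
$$\omega=\max_{t\le T'}|S_{\sigma+t}-S_\sigma|,\qquad\gamma=\eta+1/D.$$
Since $\coth x\le1+1/x$, we have $W_n\le W_\sigma e^{\gamma\omega}$ throughout the phase. Our parameters satisfy $\gamma\sqrt{NT'}\le CL^{-1/8}$. By the maximal form of Hoeffding's inequality, $\|e^{\gamma\omega}-1\|_2=o(1)$.

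An agent's number of pulses is at most $\Pi$, defined as her number of ticks in $T$ steps plus $C\log L$. Its mean is $T/\Delta^2+C\log L$. The gaps between ticks are independent, and by Kolmogorov's inequality each exceeds $\Delta^2/2$ with probability at least $1/2$. Comparison with a negative binomial variable gives $\|\Pi\|_2\le C\,\mathbb E^0\Pi$. By the Cauchy–Schwarz inequality, pulses cost at most
$$W_\sigma\,\mathbb E^0[\Pi e^{\gamma\omega}]\le(1+o(1))\,W_\sigma\,(T/\Delta^2+C\log L).$$
Since $(\log L)/T=o(L^{4/5}/K)$, the whole phase costs at most $(1+C\delta)\,TW_\sigma\psi(K)$.

**Comparison.** With probability $1-o(1)$ we have $\omega\le L^{1/16}\sqrt{NT'}$, and hence $\gamma\omega=o(1)$. Also $\beta^T=1-o(1)$. On this event,
$$W_n\psi(K_n)=(1+o(1))\,W_\sigma\psi(K)\qquad\text{for }\sigma\le n<\sigma+T.$$

It remains to check that $\tau=T$ with probability $1-o(1)$. The sum $\sum_ir^i_0$ has mean zero and variance $o(d^2)$. Given the times of the ticks, their directions are independent fair signs, by symmetry. The expected total number of ticks in $T$ steps is $NT/\Delta^2$. So by Kolmogorov's inequality, the ticks move $\hat S_t$ by $\delta d/2$ or more with probability at most $4NT/(\delta d)^2=o(1)$.

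The expected sum in the lemma is thus at least $(1-o(1))\,TW_\sigma\psi(K)$. ∎

The ranges $[\sigma,\sigma+\tau)$ of different phases are disjoint. So the long phases that start before $n^*$ cost each agent at most
$$(1+C\delta)\sum_{n\le2n^*}\mathbb E^0[W_n\psi(K_n)].\tag{4}$$

Consider first the terms with $K_n\le H$. The values of $S_n$ are spaced two apart, and each has probability at most $\sqrt{2/(\pi Nn)}$. Using (2) and substituting $x=s^2/N$, we bound these terms by
$$\frac{2+o(1)}{N\varepsilon}\int_0^{\sqrt{NH}}\sinh(\eta s)\,\psi(s^2/N)\,ds\le(1+o(1))\int_1^H\Big(1+\frac{Cx}H\Big)\psi(x)\,dx=\Big(\frac16+o(1)\Big)L^2.$$

For the other terms, use the inequality $\mathbb E^0[W_n;E]\le\mathbb P[E]$, valid for events $E$ determined by $S_n$.

- If $H<K_n<H\sqrt L$, then $\psi(K_n)\le CL/H$ and $|S_n|\le L^{1/4}/\varepsilon$. By Hoeffding's inequality this has $\mathbb P$-probability at most $e^{-n/(8H)}$ once $n\ge2HL^{1/4}$. These terms contribute $O(L^{5/4})$.
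- If $K_n=H\sqrt L$, then $\psi(K_n)\le C\sqrt L/H$. These terms contribute at most $Cn^*\sqrt L/H=O(L^{3/2})$.

Finally, a short phase costs each agent at most $\mathbb E^0W_{\sigma+7}\le C\beta^\sigma\varepsilon\sqrt N\,L^{3/4}$, given the past at its base time. By (2),
$$\sum_{n\ge0}\beta^n\,\mathbb P^0\big[|S_n|<\sqrt N\,L^{3/4}\big]\le\frac{CL^{3/4}}{\varepsilon\sqrt N}.$$
So short phases cost $O(L^{3/2})$ in total.

Adding these bounds, using Lemma 7, and letting $\delta\to0$, we obtain
$$R(N,\varepsilon)\le\big(\tfrac16+o(1)\big)L^2$$
as $H\to\infty$, uniformly in $N$. With Sections 6.2 and 6.3, this completes the proof of Theorem 1(3).

### 6.5. Myopic agents

Two myopic agents come nowhere near this bound. If their error probabilities were close to those under public signals, each would be so reluctant to leave a consensus that a slow joint reversal of the evidence would go unnoticed. We make this precise in the appendix, where we prove Theorem 1(4).

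## 7. Conclusion

Measured by the total number of mistakes, and with weak signals, actions can transmit almost all of a group's information. The unavoidable loss per agent has order $L\min\{N,L\}$, against a total of about $e^L/2$. For two agents, reaching this bound requires both memory and feedback, as well as a willingness to act against one's own beliefs.

Two questions remain. We have found the leading constant only when $N\gg L$, and we do not know it for two agents. We also do not know whether an exact equilibrium of patient agents can attain polylogarithmic regret.

## Appendix A. Additional proofs

*Proof of Lemma 7.* Let $t_k=4^kn^*$ and $N_k=\lceil N/2^k\rceil$ for $k\ge0$. In period $t_k$ the first $N_k$ agents vote: each plays the sign of her own sum, breaking a tie by her first signal. An agent who is not voting plays the majority of the last completed vote. Non-voters in period $t_0$ play arbitrarily.

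We first show that $4e_t(1-e_t)\le e^{-c\varepsilon^2t}$ for all $t\ge1$. If $\varepsilon^2t\ge4$, this follows from $e_t\le\rho^t/2$. Otherwise it follows from
$$1-2e_t=\rho^t\,\mathbb E^0\sinh(\eta|S^1_t|)\ge c\varepsilon\sqrt t.$$

Given $\Theta$, the votes are independent, and each is incorrect with probability $e_{t_k}$. By Chernoff's bound, vote $k$ has an incorrect or tied outcome with probability at most
$$\big(4e_{t_k}(1-e_{t_k})\big)^{N_k/2}\le e^{-c\,2^kn^*/H}\le H^{-2^{k+1}},$$
if $C_0$ is large. Following the votes thus costs at most $1+\sum_kt_{k+1}H^{-2^{k+1}}=O(1)$ per agent.

Since $\varepsilon^2t_k\ge4^k/N$, casting the votes costs on average at most
$$\frac1N\sum_kN_ke_{t_k}\le\sum_k2^{-k}+\frac1N\sum_ke^{-4^k/(2N)}=O(1).\qquad∎$$

*Proof of Theorem 1(4).* A myopic agent does at least as well as in autarky, which gives the upper bound. She also does at least as well as by copying the other's last action, so $|M^1-M^2|\le1$. It is therefore enough to prove the lower bound for one of the agents.

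Let $f^i_n=\mathbb P[A^i_n\ne\Theta]$, which is nonincreasing in $n$. Consider the event that agent $i$ plays $+1$ at time $n$ and next plays $-1$ at time $k$. She knows at time $k$ whether it has occurred, and on it she finds $\Theta=-1$ at least as likely as $\Theta=+1$. So its $\mathbb P^+$-probability is at most its $\mathbb P^-$-probability. Summing over $k>n$ gives
$$\mathbb P^+[A^i_k=-1\text{ for some }k\ge n]\le\mathbb P^+[A^i_n=-1]+\mathbb P^-[A^i_n=+1]=2f^i_n.\tag{5}$$

Let $m=\lceil\varepsilon^{-2}\rceil$, let $j_0$ be a large absolute constant, and let $j_1=40j_0$. We may assume that both regrets are at most $e^{-j_1}\varepsilon^{-2}$, since otherwise we are done. Averaging over the preceding $m$ periods then gives
$$f^i_{jm}\le e_{2(j-1)m}+e^{-j_1}\le3e^{-j}\qquad(1\le j\le j_1).$$

Condition on all signals up to time $j_0m$. Let $\tau_i$ be the first later period in which agent $i$ would play $-1$, if both agents had played $+1$ in every intervening period. It is a function of her own later signals. Let $s_i$ be the conditional $\mathbb P^+$-probability that $\tau_i=\infty$. Let $q_{ij}$ be that of $jm<\tau_i\le(j+1)m$. By (5) and independence,
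$$\mathbb E^+[1-s_1s_2]\le12e^{-j_0},\qquad\mathbb E^+[q_{ij}\,s_{3-i}]\le6e^{-j}\quad(j_0\le j<j_1).$$
Apply the inequalities of Markov and Chebyshev. For large $j_0$, with $\mathbb P^+$-probability at least $1/2$ the initial signals satisfy
$$S_{j_0m}\le3j_0/\varepsilon,\qquad q_{ij}\le e^{-0.9j}\quad\text{for }i=1,2\text{ and }j_0\le j<j_1.$$
Fix such initial signals.

Let $\mathbb Q$ make all later signals independent with mean $-\varepsilon/10$. For one signal, the log-likelihood ratio of $\mathbb Q$ to $\mathbb P^+$ is $O(\varepsilon)$, and for small $\varepsilon$ its $\mathbb Q$-mean is at most $0.61\varepsilon^2$. By Hoeffding's inequality, its sum over one agent's signals up to time $(j+1)m$ exceeds $0.8j$ with $\mathbb Q$-probability at most $e^{-cj}$. Hence
$$\mathbb Q[jm<\tau_i\le(j+1)m]\le e^{-0.1j}+e^{-cj}.$$
Summing over $j\ge j_0$ shows that, for large $j_0$, both agents play $+1$ throughout $(j_0m,j_1m]$ with $\mathbb Q$-probability at least $3/4$.

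In the last $m$ of these periods, $S_n$ has $\mathbb Q$-mean at most $-4j_0/\varepsilon$ and standard deviation $O(\sqrt{j_0}/\varepsilon)$. By Kolmogorov's inequality it is at most $-1/\varepsilon$ in all of them, with $\mathbb Q$-probability at least $3/4$.

The intersection of these two events thus has $\mathbb Q$-probability at least $1/2$. The density of $\mathbb Q$ with respect to $\mathbb P^+$, up to time $j_1m$, has second moment at most $(1+C\varepsilon^2)^{2j_1m}=O(1)$. By the Cauchy–Schwarz inequality, the intersection has $\mathbb P^+$-probability at least $c$. On it, each agent takes $m$ wrong actions that each cost at least $\tanh1$. By (1), each has regret at least $c\varepsilon^{-2}$. ∎
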